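# Label noise and the curse of dimensionality in regularized boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanchard, Lugosi and Vayatis (2003) observed that their bounds for regularized boosting improve when some training labels are flipped at random, and asked whether this gain is real or an artefact of the analysis. We answer the question by determining the rate of convergence as a function of the noise level. Consider $\ell_1$-regularized logistic boosting of trees or rectangles on $[0,1]^d$, $d\ge2$, with a posterior probability of bounded variation. Let the labels be flipped or smoothed at a level $\rho$ that is zero, constant or polynomially small. Under the best possible tuning, the worst-case excess probability of error is, up to logarithms,
$$\min\left\{(n\rho^d)^{-1/3},\ n^{-1/(2d+3)}\right\}.$$
Thus boosting suffers from the curse of dimensionality on clean labels and attains the minimax exponent $1/3$ on corrupted ones. The lower bound holds for one fixed distribution and for all values of the regularization parameter simultaneously, and it extends to the exponential cost. For decision stumps on the line, the gain is an artefact. We also show that on other distributions label noise creates a curse of dimensionality.

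**Keywords:** classification, boosting, label smoothing, rates of convergence, Hardy–Krause variation

## 1. Introduction

The statistical analysis of boosting usually has two steps. An oracle inequality bounds the excess of a convex cost, and a comparison inequality converts this into a bound on the probability of error (Lugosi and Vayatis, 2004; Zhang, 2004; Bartlett, Jordan and McAuliffe, 2006). In this way Blanchard, Lugosi and Vayatis (2003) obtained rates that depend very little on the dimension, provided that the log-odds are a combination of base classifiers with bounded total weight.

This assumption fails when the posterior probability $\eta$ approaches $0$ or $1$, that is, where classification is easiest. For stumps on the line, the same authors showed that random label flipping repairs the bound: it gives the rate $n^{-1/3}$ for every $\eta$ of bounded variation. They left open whether the noise improves the classifier or only the proof. The question is a test of the two-step analysis itself. A poor fit to the log-odds where the labels are almost deterministic causes no errors there, and it is not clear why it should cause errors elsewhere if the regularization is well chosen.

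We show that it does so as soon as there are two coordinates, and by exactly the amount that the two-step analysis predicts. For $\eta$ of bounded variation and the logit cost, the best achievable rates are as follows, up to logarithms.

| Base class | Clean labels | Constant noise level |
|---|---|---|
| Stumps, $d=1$ | $n^{-1/3}$ | $n^{-1/3}$ |
| Trees or rectangles, $d\ge2$ | $n^{-1/(2d+3)}$ | $n^{-1/3}$ |

The main contribution is the lower bound. It applies to the whole regularization path, so it cannot be avoided by another penalty function of the total weight, by cross-validation, or by an oracle that knows the distribution.

Section 2 describes the model, and Section 3 states the results. Section 4 treats the real line. Section 5 proves the lower bounds, and Section 6 extends them to the exponential cost. The upper bound is proved in Section 7.

## 2. Setup

### 2.1 Problem formulation and notation

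Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)\in[0,1]^d\times\{-1,1\}$, and let $\eta(x)=\mathbb P[Y=1\mid X=x]$. A real function $f$ predicts $1$ where $f>0$ and $-1$ elsewhere. Its probability of error is $L(f)$, and the Bayes risk is $L^*$. The difference $L(f)-L^*$ is the integral of $|2\eta-1|$ over the set where $f$ disagrees with the Bayes classifier.

A *box* is a product of $d$ intervals of any type, single points included. Put
$$\|f\|=\inf\Big\{\sum_k|w_k| : f=\sum_k w_k\mathbb I_{R_k},\ \text{a finite sum over boxes }R_k\Big\}.$$
For $B\ge1$, let $\mathcal P(B)$ be the set of distributions for which there are functions $h_m$ with $\|h_m\|\le B$ and $\mathbb E|h_m(X)-\eta(X)|\to0$. The law of $X$ is unrestricted. Every right-continuous $\eta$ of bounded Hardy–Krause variation satisfies this condition for some $B$.

Let $\mathcal C=-\mathcal C$ be a base class of functions with values in $\{-1,0,1\}$. Let $\mathcal F_\lambda$ consist of the finite sums $\sum w_kg_k$ with $g_k\in\mathcal C$ and $\sum|w_k|\le\lambda$. We always assume that $\mathcal C$ is *of tree type*, meaning that for some $\kappa\ge1$:

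- $\|g\|\le\kappa$ for all $g\in\mathcal C$;
- on any finite set, the indicator of any box coincides with a member of $\mathcal F_\kappa$.

Consequently $\|f\|\le\kappa\lambda$ on $\mathcal F_\lambda$, and every $f$ of finite norm coincides on the sample with a member of $\mathcal F_{\kappa\|f\|}$. Examples are the rectangle classifiers, the axis-parallel trees with at most $k$ leaves for any fixed $k\ge d+1$, and the signed indicators of upper orthants. Indeed, on a finite set a box is a signed sum of at most $2^d$ upper orthants.

Fix a noise level $\rho\in[0,1/4]$. The training responses $Z_i$ are produced in one of two ways.

- *Flipping:* $Z_i=\mathbb I_{[Y_i'=1]}$, where $Y_i'$ is $Y_i$ with its sign changed independently with probability $\rho$.
- *Smoothing:* $Z_i=\rho+(1-2\rho)\mathbb I_{[Y_i=1]}$.

Unless stated otherwise, the results hold for both. In either case $\mathbb E[Z\mid X]=q(X)$, where $q=\rho+(1-2\rho)\eta$. The error $L$ always refers to the clean labels.

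Write $\sigma(u)=1/(1+e^{-u})$ and $\operatorname{logit}=\sigma^{-1}$. The logit cost is $\ell(z,u)=\log(1+e^u)-zu$. Set
$$A(f)=\mathbb E\,\ell(Z,f(X)),\qquad A_n(f)=\frac1n\sum_{i=1}^n\ell(Z_i,f(X_i)).$$
The minimizer of $A$ is $f^*=\operatorname{logit}q$. The excess cost $\mathcal E(f)=A(f)-A(f^*)$ is the mean Kullback–Leibler divergence between the Bernoulli laws with parameters $q(X)$ and $\sigma(f(X))$.

The regularized boosting estimator $\widehat f_n^\lambda$ is any minimizer of $A_n$ over $\mathcal F_\lambda$. One exists because $\mathcal C$ has finitely many traces on the sample. Define
$$\zeta(v)=(\log n)^{2d+2}\Big(\frac{1+v}{n}\Big)^{2/3}.$$
The penalized estimator is $\widehat f_n=\widehat f_n^{\widehat\lambda}$, where $\widehat\lambda$ minimizes $A_n(\widehat f_n^\lambda)+\zeta(\kappa\lambda)$ over $\lambda\in\{1,2,4,\dots\}$.

### 2.2 Relation to earlier work

**Label noise.** Yang (1999) used randomized labels to keep $\eta$ away from $0$ and $1$ in minimax arguments, and Breiman (2000) studied output flipping experimentally. The question answered here closes Section 4 of Blanchard, Lugosi and Vayatis (2003). Label smoothing (Szegedy et al., 2016; Müller, Kornblith and Hinton, 2019) has been analyzed through its effect on stochastic gradient descent (Xu et al., 2020) and on learning from noisy labels (Chen et al., 2020). We know of no earlier result that determines its effect on a nonparametric rate of convergence.

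**Bounded variation.** With orthants as base class, $\widehat f_n^\lambda$ is empirical risk minimization under a Hardy–Krause constraint, the principle behind the highly adaptive lasso (Benkeser and van der Laan, 2016). The rate $n^{-1/3}$, up to logarithms, is known for such estimators when the *minimizer of the cost* has bounded variation. See Fang, Guntuboyina and Sen (2021), Bibaut and van der Laan (2019), and, for the XGBoost objective, Ki and Guntuboyina (2026). Our upper bound rests on a variant of these results that allows arbitrary designs and unbounded log-odds.

**Failures of convex costs.** The examples of Blanchard, Lugosi and Vayatis (2003) and of Long and Servedio (2010) rely on a budget that is too small or on a base class whose span is too small. Here the base class is universal and the budget is unrestricted.

## 3. Main results

**Theorem 1** *There are $C$ and $n_0$, depending only on $d,\kappa,B$, such that for all $n\ge n_0$, all $\rho\in[0,1/4]$ and all distributions in $\mathcal P(B)$, with probability at least $1-n^{-2}$,*
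$$L(\widehat f_n)-L^*\le C(\log n)^{d+1}\min\left\{(n\rho^d)^{-1/3},\ n^{-1/(2d+3)}\right\}.$$

The principal result is that neither term can be improved.

**Theorem 2** *Let $d\ge2$ and $0<\gamma\le2/(2d+3)$. There are constants $B,C,n_0$ and a distribution in $\mathcal P(B)$, all depending only on $d,\kappa,\gamma$, with the following property. For every $n\ge n_0$ and every $\rho\in[0,n^{-\gamma}]$, with probability at least $1-n^{-2}$,*
$$\inf_{\lambda\ge0}L(\widehat f_n^\lambda)-L^*\ \ge\ n^{-(1-d\gamma)/3}(\log n)^{-C}.$$
*The infimum also ranges over all choices of the minimizers.*

Take $\gamma=2/(2d+3)$. On the resulting distribution, every classifier on the clean regularization path has excess error at least $n^{-1/(2d+3)}$, up to logarithms. After a quarter of the labels are flipped, the penalized estimator attains $n^{-1/3}$.

**Corollary 3** *Let $d\ge2$ and $\rho=n^{-\gamma}/4$ with $\gamma\in[0,\infty]$, where $\gamma=\infty$ means $\rho=0$. For every sufficiently large $B$, up to powers of $\log n$,*
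$$\inf_{\widetilde\lambda}\ \sup_{\mathcal P(B)}\ \mathbb E\big[L(\widehat f_n^{\widetilde\lambda})-L^*\big]\ \asymp\ n^{-\max\{(1-d\gamma)/3,\ 1/(2d+3)\}},$$
*where the infimum is over all data-dependent choices $\widetilde\lambda$.*

PROOF. Theorem 1 gives the upper bound. For $\gamma>0$, apply Theorem 2 with $\min\{\gamma,2/(2d+3)\}$. For $\gamma=0$, use the minimax lower bound of order $n^{-1/3}$ for posterior probabilities of bounded variation in one coordinate (Yang, 1999). ∎

Blanchard, Lugosi and Vayatis (2003, Section 5.1) noted that noise may destroy an additive structure. The next theorem shows that the damage can be severe even for a universal base class.

**Theorem 4** *Let $d\ge2$, $\beta\ge1$ and $\rho\in(0,1/4]$. There are a distribution and a constant $C$ such that, for all large $n$, each of the following holds with probability at least $1-n^{-2}$.*

*(i) On clean labels, $L(\widehat f_n)-L^*\le C(\log n)^{d+1}n^{-\beta/(2+3\beta)}$.*

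*(ii) At noise level $\rho$, $\inf_{\lambda\ge0}L(\widehat f_n^\lambda)-L^*\ge n^{-\beta/(2d+3\beta)}(\log n)^{-C}$.*

**Remark 1.** (TWO PARAMETERS.) By Theorems 2 and 4, the noise level is a second regularization parameter. Its effect can be neither reproduced nor undone by tuning $\lambda$.

**Remark 2.** (SCOPE.) The results concern exact minimizers and exponents in fixed dimension. The constants depend on $d$, and the logarithms are not optimized. In the lower bounds $X$ has countable support. We do not know the rate on clean labels when $X$ is uniform.

Two tools, proved in Section 7, are used throughout. We write $P$ and $P_n$ for the expectation and the empirical mean over $(X,Z)$.

**Lemma 5** *Let $\xi_f(x,z)$ be indexed by a class of functions $f$ of finite norm. Suppose that $|\xi_f-\xi_{f'}|\le|f-f'|$ pointwise, $|\xi_f|\le b$ and $P\xi_f^2\le bP\xi_f$, where $b=2+2\log n$. For $n\ge n_0(d)$, with probability at least $1-n^{-3}$, every $f$ in the class satisfies*
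$$P\xi_f\le2P_n\xi_f+\zeta(\|f\|),\qquad P_n\xi_f\le2P\xi_f+\zeta(\|f\|).$$

**Lemma 6** *Let $Tf$ be the truncation of $f$ to $[-\log n,\log n]$. For $n\ge n_0(d)$, with probability at least $1-n^{-3}$, the following holds for all $f,f_0$ of finite norm with $|f_0(X)|\le\log n$ almost surely:*
$$0\le\mathcal E(Tf)\le4\mathcal E(f_0)+2\big(A_n(f)-A_n(f_0)\big)+\zeta(\|f\|)+3\zeta(\|f_0\|).\tag{1}$$
*On the same event, with $C$ depending only on $\kappa$,*
$$L(\widehat f_n)-L^*\le C\big(\mathcal E(f_0)+\zeta(\|f_0\|)\big)^{1/2}.\tag{2}$$
*Inequality (1) also holds, with the same probability, if all costs are multiplied by the indicator of a fixed measurable subset of $[0,1]^d$.*

## 4. Decision stumps on the real line

Let $d=1$, and let $\mathcal C$ consist of the stumps $\pm s_t$, where $s_t(x)=2\mathbb I_{[x\ge t]}-1$ and $t\in[0,1]$. A right-continuous step function has a unique expansion $f=\sum_tw_ts_t$, with
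$$w_0=\tfrac12\big(f(0)+f(1)\big),\qquad w_t=\tfrac12\big(f(t)-f(t-)\big)\quad(t>0).\tag{3}$$
Put $|f|_1=\sum_t|w_t|$. For $\mu>0$, let $\widehat f$ minimize $A_n(f)+\mu|f|_1$. Then $\widehat f$ is a version of $\widehat f_n^\lambda$ with $\lambda=|\widehat f|_1$.

**Theorem 7** *(i) Smoothing at level $\rho$ with penalty weight $(1-2\rho)\mu$ yields exactly the same classifiers as clean labels with penalty weight $\mu$.*

*(ii) Let $\mu=\zeta(0)$. For all $\rho\in[0,1/4]$, including $\rho=0$, all distributions in $\mathcal P(B)$ and all large $n$, with probability at least $1-n^{-2}$,*
$$L(\widehat f)-L^*\le C\sqrt B\,(\log n)^2n^{-1/3}.$$

PROOF. We reduce to least squares, as Dümbgen and Kovac (2009, Section 3.2) do for taut strings. Put $h=\sigma(f)-1/2$ and $D_t=n^{-1}\sum_i(Z_i-\frac12-h(X_i))s_t(X_i)$. The function $f$ is optimal if and only if $|D_t|\le\mu$ for all $t$, with $D_t=\mu\operatorname{sign}(w_t)$ whenever $w_t\ne0$. The map $\sigma-1/2$ is odd and increasing, so by (3) it preserves the signs of all coefficients. Hence $f$ is optimal if and only if $h$ minimizes
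$$\frac1{2n}\sum_i\big(Z_i-\tfrac12-h(X_i)\big)^2+\mu|h|_1.\tag{4}$$

Every minimizer of (4) arises in this way, because it satisfies $\max|h|<1/2$. Otherwise, truncation at level $\max|h|-\delta$, for small $\delta>0$, would lower $|h|_1$ by at least $\delta$ and raise the first term by at most $\delta^2/2$. Under smoothing, $Z_i-1/2=(1-2\rho)Y_i/2$, and (i) follows by rescaling (4).

For (ii), let $h^*=q-1/2$. For $|h|\le1/2$ put
$$\xi_h=\tfrac12(z-\tfrac12-h)^2-\tfrac12(z-\tfrac12-h^*)^2.$$
Then $P\xi_h=\frac12P(h-h^*)^2$ and $|\xi_h-\xi_{h'}|\le|h-h'|$, so Lemma 5 applies. Truncation does not increase variation on the line. Thus $h^*$ is a limit in $L_2(P)$ of functions $h_0$ with $|h_0|\le1/2$ and $\|h_0\|\le CB$. Since $\zeta(\|h\|)\le\mu(1+2|h|_1)$, a minimizer $h$ of (4) satisfies
$$P\xi_h\le2\big(P_n\xi_h+\mu|h|_1\big)+\mu\le2P_n\xi_{h_0}+CB\mu\le4P\xi_{h_0}+C'B\mu.$$
Let $h_0\to h^*$ and use $L(\widehat f)-L^*\le4P|h-h^*|$. ∎

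## 5. Trees in higher dimensions

The mechanism is the following. An additive ripple of height $1/m$, with $m$ teeth in each coordinate, has bounded norm. If it lies next to $\eta=0$, its logarithm contains a checkerboard whose norm is of order $m^d$. We place copies of this checkerboard in $M$ parallel layers. They can all be fitted for the price of one, by a function that ignores the last coordinate. For budgets between $m^d$ and $Mm^d$, the estimator is forced to do essentially this. Between the copies we put points with $\eta$ just above $1/2$, arranged so that such a fit changes sign on them. One such block at each scale covers all intermediate budgets.

### 5.1 The construction

Fix $d\ge2$ and $\beta\ge1$, and put
$$\gamma=\frac2{2d+3\beta},\qquad \nu=\frac{\beta}{2d+3\beta}=\frac{1-d\gamma}3,$$
$$N_j=2^{jd},\qquad K_j=\lceil2^{\beta j/2}\rceil,\qquad E_j=j^{-4}2^{-\beta j},\qquad \delta_j=j^{-20(d+\beta)}/K_j.$$

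The construction has four design constants, chosen in this order: a large even integer $r$, a large integer $j_0$, a large integer $M'$, and a small $\omega'>0$. Set
$$M=2^{r(d+1/2)},\qquad \omega=2^{-2r(\beta+4)},$$
and require $2^{j_0}\ge M$. Below, $c,C,C_1,\theta$ are positive constants that do **not** depend on the design constants. Primed constants $c',C'$ and asymptotic notation may depend on them.

Choose disjoint, nondegenerate subintervals of $[0,1]$ in the orders
$$U<U_{j_0}<U_{j_0+1}<\cdots\qquad\text{and}\qquad I_1<I_1'<\dots<I_M<I_M'.$$
*Block $j$*, for $j\ge j_0$, has its first coordinate in $U_j$. *Layer $l$* has its last coordinate in $I_l\cup I_l'$. Only the order of coordinate values matters, so we describe them by labels, embedded increasingly. In block $j$, write $m=2^j$, $K=K_j$ and $[m]=\{1,\dots,m\}$.

- The first coordinate is a pair $(a,t)$, ordered lexicographically, with $a\in[m]$ and $t\in\{1,1+1/K,\dots,m\}$.
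- The middle coordinates form a vector $y\in[m]^{d-2}$, which is absent if $d=2$.
- The last coordinate takes values $z_{l,1}<\dots<z_{l,m}$ in $I_l$ and $z'_{l,1}<\dots<z'_{l,K}$ in $I'_l$.

The *sources* of block $j$ are the $MN_j$ points
$$\big((a,b),\,y,\,z_{l,b}\big),\qquad (a,y,b)\in[m]^d,\ l\in[M].$$
Its *probes* are the $MN_jK_j$ points, grouped in pairs,
$$x^-=\big((a,b+\tfrac{v-1}K),\,y,\,z'_{l,v}\big),\qquad x^+=\big((a,b+\tfrac vK),\,y,\,z'_{l,v}\big),$$
where $(a,y,b)\in[m]^d$ with $b$ odd, $l\in[M]$ and $v\in[K]$.

The probes of block $j$ share the mass $\omega j^{-4}$ equally and have $\eta=1/2+\delta_j$. Its sources share the mass $\pi_j=E_j/\epsilon_j$ equally, where $\epsilon_j$ is defined next. At a source, let $H$ be the number of odd entries of $(a,y,b)$.

- **Case I** (for Theorem 2). Here $\rho\le n^{-\gamma}$, $\epsilon_j=j^{-2}2^{-j}$ and $\eta=(1+H)\epsilon_j$.
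- **Case II** (for Theorem 4). Here $\rho>0$ is fixed, $\epsilon_j=1$ and $\eta=\sigma(\alpha_0+\alpha_1H)$. The function $G(u)=\operatorname{logit}(\rho+(1-2\rho)\sigma(u))$ is smooth, bounded and nonconstant, so it is not a polynomial. We choose $\alpha_0$ and $\alpha_1>0$ so that $G^{(d)}$ does not vanish on $[\alpha_0,\alpha_0+d\alpha_1]$.

Finally, the *line* consists of $2M'$ points on a segment parallel to the first axis, with first coordinates in $U$. They are alternately *heavy*, with $\eta=1/4$, and *light*, with $\eta=3/4$. The light points share the mass $\omega'$ equally, and the heavy points share all remaining mass equally. We take $j_0$ large and $\omega'$ small enough that the points other than the heavy ones have total mass at most $1/(600\kappa)$. The distribution does not depend on $n$.

**Proposition 8** *In both cases the design constants can be chosen so that, for all large $n$, with probability at least $1-n^{-2}$,*
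$$\inf_{\lambda\ge0}L(\widehat f_n^\lambda)-L^*\ge n^{-\nu}(\log n)^{-C'}.$$

### 5.2 Four lemmas

Let $J$ be the largest integer with $2^J\le n^\gamma(\log n)^{-6}$. Since $1/\gamma=d+3\beta/2\ge7/2$,
$$J\le\log n,\qquad n2^{-J(d+3\beta/2)}\ge(\log n)^{21},\qquad \zeta(N_J)=o(E_J).\tag{5}$$
For the last relation, note that $\zeta(N_J)\le Cn^{-2\nu}(\log n)^{2-2d}$ and $E_J\ge n^{-2\nu}(\log n)^2$. In Case I we also have $\rho\le\epsilon_j/j$ for all $j\le J$.

Write $s(a,y)=(-1)^{a+\sum_i y_i}$ and $\chi=s(a,y)(-1)^b=(-1)^H$.

**Lemma 9** *On the sources of a block $j\le J$, we have $\min(q,1-q)\ge c\epsilon_j$ and $q\le C\epsilon_j$. Expand $f^*$ there in products of the $d$ signs $(-1)^a,(-1)^{y_i},(-1)^b$. In absolute value, the constant term is at most $Cj$ and the other coefficients are at most $C$. The coefficient $\theta_j$ of $\chi$ satisfies $|\theta_j|\ge\theta$.*

PROOF. We have $f^*=F(H)$ for a function $F$, and $2^d|\theta_j|$ is the absolute value of its $d$-th difference at $0$. In Case II this difference equals $\alpha_1^dG^{(d)}(u)$ for some $u\in[\alpha_0,\alpha_0+d\alpha_1]$, and it does not depend on $j$.

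In Case I, $q=(1-2\rho)\epsilon_j(\alpha+H)$ with $\alpha\in[1,3]$. Hence $F(H)$ differs by at most $C\epsilon_j$ from
$$\log\big((1-2\rho)\epsilon_j\big)+\log(\alpha+H).$$
The $d$-th difference of this expression has absolute value at least $(d-1)!/(d+3)^d$. All claims follow if $j_0$ is large. ∎

The next lemma says that a function of small norm cannot oscillate on the sources without oscillating on the probes. For a fixed block, put
$$\Lambda(f)=\sum_{\text{sources}}\chi(x)f(x),\qquad \Lambda'(f)=\sum_{\text{pairs of probes}}s(a,y)\big(f(x^+)-f(x^-)\big).$$

**Lemma 10** $|\Lambda(f)-\Lambda'(f)|\le10\|f\|$.

PROOF. It suffices to treat the indicator of a box. Suppose its last side contains or misses $I_l\cup I_l'$. Then the sum over $v$ telescopes, and layer $l$ contributes equally to $\Lambda$ and $\Lambda'$. At most two layers remain.

Consider one of them. A lexicographic interval of pairs $(a,b)$ is a disjoint union of at most three products of intervals. The sum of $\chi$ over a product of integer intervals lies in $[-1,1]$. So the layer contributes at most $3$ to $\Lambda$ in absolute value.

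A pair of probes contributes to $\Lambda'$ only if an endpoint of the first side of the box separates $x^-$ from $x^+$. Each endpoint does so for at most one triple $(a,b,v)$, and the corresponding sum over $y$ lies in $[-1,1]$. The total is therefore at most $2(3+2)$. ∎

**Lemma 11** *For $j_0\le k\le J$ there is a function $f_k$, bounded by $\log n$ on the support of $X$, with*
$$\|f_k\|\le C_1N_k,\qquad \mathcal E(f_k)\le C_1E_k.$$

PROOF. We define $f_k$ separately over the intervals $U$ and $U_j$. The excess cost at any point is at most $(f_k-f^*)^2/8$.

*Lower-order terms in the blocks $j\le k$.* Within a layer, each of the $d$ signs is a function of one coordinate with $m$ constant pieces, where $(-1)^b$ is read from the last coordinate. By Lemma 9, there is thus a function equal to $f^*-\theta_j\chi$ on the sources and to $f^*$ on the probes, with norm at most $CM(j+m^{d-1})\le CN_j$. It remains to add the term $\theta_j\chi$.

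*Blocks $j\le k-2r$.* Add $\theta_j\chi$ source by source. The total norm is at most $CM2^{-2rd}N_k\le CN_k$, and $f_k=f^*$ on these blocks.

*Blocks $k-2r<j\le k$.* Let $w(t)$ interpolate $(-1)^t$ linearly between the integers. Define
$$\chi_1=s(a,y)\,w(t),\qquad \chi_2=s(a,y)\Big(\frac{2v-1}K-1\Big)\ \text{ at last coordinate }z'_{l,v},$$
with $\chi_2=0$ when the last coordinate is outside $\bigcup_lI_l'$. The function $\chi_1$ does not depend on the last coordinate. The difference $\chi_1-\chi_2$ equals $\chi$ on the sources and $\pm1/K_j$ on the probes.

A monotone step function of one coordinate, bounded by $1$ and restricted to a box, has norm at most $3$. Extended as step functions, $\chi_1$ and $\chi_2$ are sums of at most $m^d$ and $Mm^{d-1}\le m^d$ such pieces, respectively. We add $\theta_j(\chi_1-\chi_2)$, whose norm is at most $CN_j$.

*Blocks $j>k$.* Put $f_k=0$ on the probes. In Case II do the same on the sources, at an excess cost of at most $C\sum_{j>k}E_j\le CE_k$.

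In Case I, put $f_k=\operatorname{logit}\bar\epsilon_j$ on the sources, where $\bar\epsilon_j=\max\{\rho,\epsilon_j,\epsilon_{2k}\}$. This value is the same for all $j\ge2k$, so the norm required is at most $CMk^2\le CN_k$. Since $q\le C\bar\epsilon_j$, the excess cost at such a source is at most
$$\frac{(q-\bar\epsilon_j)^2}{\bar\epsilon_j(1-\bar\epsilon_j)}\le C\bar\epsilon_j.$$
Using $\sum_{j>k}\pi_j\le k\pi_k$ and $\rho,\epsilon_{2k}\le\epsilon_k/k$, we get $\sum_{j>k}\pi_j\bar\epsilon_j\le3E_k$.

*Cost of the probes.* We have $f_k=f^*$ on the probes of blocks $j\le k-2r$, and $|f_k-f^*|\le C/K_j$ on the others. Since $2\le E_j/E_{j+1}\le2^{\beta+4}$, the choice of $\omega$ bounds their total excess cost by
$$C\omega\sum_{j>k-2r,\ j\ge j_0}E_j\le CE_k.$$

*The line.* If $N_k\ge M'$, put $f_k=f^*$ point by point, with norm at most $CN_k$. Otherwise use the constant that equals $f^*$ on the heavy points. Its excess cost is at most $C\omega'$. We require $\omega'\le E_k$ for the finitely many $k$ with $N_k<M'$. ∎

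Take $C_1\ge1$ and put $\lambda_k=2\kappa C_1N_k$.

**Lemma 12** *For large $n$, on the event of Lemma 6, the following holds. If $j_0\le k\le J$, $\lambda\ge\lambda_k$ and $\widehat f$ minimizes $A_n$ over $\mathcal F_\lambda$, then every box $R$ satisfies*
$$\Big|\frac1n\sum_{i:X_i\in R}\big(\sigma(\widehat f(X_i))-Z_i\big)\Big|\le\mu_k:=\frac{3E_k}{N_k}.$$

PROOF. The function $\Phi(\lambda)=\min_{\mathcal F_\lambda}A_n$ is convex, and $\Phi(\lambda_k/2)\le A_n(f_k)$. By (1), Lemma 11 and (5),
$$\Phi(\lambda_k/2)-\Phi(\lambda_k)\le2C_1E_k+2\zeta(\kappa\lambda_k)\le3C_1E_k.\tag{6}$$
Let $D$ be the derivative of $A_n$ at $\widehat f$, let $f_0$ attain $\Phi(\lambda_k/2)$, and let $g\in\mathcal C$. Since $f_0+(\lambda-\lambda_k/2)g\in\mathcal F_\lambda$, optimality and convexity give
$$0\le D\big(f_0+(\lambda-\lambda_k/2)g-\widehat f\big)\le\Phi(\lambda_k/2)-\Phi(\lambda)+(\lambda-\lambda_k/2)D(g).$$
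By the symmetry of $\mathcal C$ and the convexity of $\Phi$,
$$|D(g)|\le\frac{\Phi(\lambda_k/2)-\Phi(\lambda)}{\lambda-\lambda_k/2}\le\frac{\Phi(\lambda_k/2)-\Phi(\lambda_k)}{\lambda_k/2}\le\frac{3E_k}{\kappa N_k}.$$
Finally, $\mathbb I_R$ coincides on the sample with a member of $\mathcal F_\kappa$. ∎

### 5.3 Proofs of the lower bounds

PROOF OF PROPOSITION 8. For a support point $x$, let $p(x)$ be its mass, $\widehat p(x)$ its empirical mass, and $\widehat q(x)$ the mean response observed at $x$. By (5), in the blocks $j\le J$ we have $npq\ge c'(\log n)^{16}$ on the sources and $np/K_j^2\ge c'(\log n)^{16}$ on the probes. Apply Bernstein's inequality and a union bound. With probability at least $1-n^{-3}$, at every point of these blocks and of the line,
$$\tfrac12\le\widehat p/p\le2,\qquad|\widehat q-q|\le C\sqrt{q\log n/(np)},\tag{7}$$
and the points other than the heavy ones have total empirical mass at most $1/(300\kappa)$. In particular, uniformly in $j\le J$,
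$$\widehat q-q=o(\epsilon_j)\ \text{ on the sources},\qquad \widehat q-q=o(1/K_j)\ \text{ on the probes}.$$
We work on this event and on that of Lemma 6. Let $\widehat f$ be any minimizer over $\mathcal F_\lambda$.

*Step 1: intermediate budgets.* Suppose $\lambda_k\le\lambda<\lambda_{k+1}$ with $j_0+r\le k<J$. Consider block $j=k-r$. We have
$$M\mu_k\le3\cdot2^{-r/2}E_j/N_j.\tag{8}$$
Apply Lemma 12 to a single source:
$$|\sigma(\widehat f)-\widehat q|\le2\mu_kMN_j/\pi_j\le6\cdot2^{-r/2}\epsilon_j.$$
By Lemma 9, if $r$ is large then $|\widehat f-f^*|\le\theta/2$ on all sources of the block, for large $n$. Orthogonality of the sign products gives $\Lambda(f^*)=\theta_jMN_j$. Hence $|\Lambda(\widehat f)|\ge\theta MN_j/2$. On the other hand, for large $r$,
$$10\|\widehat f\|\le10\kappa\lambda_{k+1}\le C2^{-r/2}MN_j\le\theta MN_j/4.$$
These two requirements fix $r$. Lemma 10 now yields $|\Lambda'(\widehat f)|\ge\theta MN_j/4$. Thus the mean of $|\widehat f|$ over the probes of the block is at least $\theta/(4K_j)$.

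We turn this oscillation into errors. Put $u=\sigma(\widehat f)-1/2$. Apply Lemma 12 to a single probe, and use (8) and $2^{-\beta j}\le4/K_j^2$:
$$|u|\le|\widehat q-\tfrac12|+\frac{2\mu_kMN_jK_j}{\omega j^{-4}}\le\frac{25}{\omega K_j}.\tag{9}$$
For large $j_0$ this is at most $1/4$, so that $|\widehat f|\le5|u|$. Let $\operatorname{Av}$ denote the average over the probes of the block with weights proportional to $\widehat p$. By (7) these weights are within a factor $4$ of uniform. Therefore
$$\operatorname{Av}|u|\ge\frac\theta{80K_j}.$$
The probes of the block are exactly the support points in $M$ boxes. Lemma 12 applied to these boxes gives
$$\operatorname{Av}u\le\delta_j+o(1/K_j)+\frac{24}{\omega N_jK_j^2}\le\frac\theta{160K_j},$$
provided $j_0$ and $n$ are large. The negative part of $u$ thus has average at least $\theta/(320K_j)$. In view of (9), $\widehat f$ is negative on a proportion at least $c'$ of the probes. All these probes are misclassified, so
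$$L(\widehat f)-L^*\ge c'j^{-4}\delta_j\ge c'J^{-4}\delta_J\ge n^{-\nu}(\log n)^{-C'}.\tag{10}$$

*Step 2: large budgets.* Suppose $\lambda\ge\lambda_J$. Let $j\le J$ be the largest integer with $2^j\le n^\gamma(\log n)^{-26}$. Let $\bar n$ be the expected number of observations at a probe of block $j$. Then
$$\sqrt{\bar n}\asymp n^\nu(\log n)^{13d+13\beta/2-2},\qquad n\mu_J=O\big(n^\nu(\log n)^{6d+6\beta}\big),\qquad \delta_j\asymp n^{-\nu}(\log n)^{-20d-7\beta}.$$
Thus $n\mu_J=o(\sqrt{\bar n})$ and $\bar n\delta_j=o(\sqrt{\bar n})$.

Condition on $X_1,\dots,X_n$ satisfying the first part of (7). The sums $S_x=\sum_{i:X_i=x}(Z_i-1/2)$, indexed by the probes of block $j$, are independent. Each has between $\bar n/2$ and $2\bar n$ bounded terms of variance at least $1/20$, and has mean $o(\sqrt{\bar n})$. By the Berry–Esseen theorem, $\mathbb P[S_x<-n\mu_J]\to1/2$ uniformly.

The number of these probes exceeds a power of $n$. By Hoeffding's inequality, with probability at least $1-n^{-3}$, at least a third of them satisfy $S_x<-n\mu_J$. This event does not depend on $\lambda$. At such a probe, Lemma 12 gives
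$$n\widehat p(x)\big(\sigma(\widehat f(x))-\tfrac12\big)\le S_x+n\mu_J<0.$$
So (10) holds again.

*Step 3: small budgets.* Suppose $\lambda<\lambda_*:=\lambda_{j_0+r}$. We show that a light point is misclassified, which costs the constant $\omega'/(2M')$. This is clear if $\lambda=0$. Otherwise let $t=\min\{\lambda/\kappa,1/10\}$. With $\ell_0=\log2$, the cost is nonnegative, affine in $z$, and satisfies
$$\ell(z,u)\ge\ell_0+(\tfrac12-z)u,\qquad \ell(z,-t)\le\ell_0-(\tfrac12-z)t+t^2/7,\tag{11}$$
the second inequality being needed only for $z\le1/2$.

On the heavy points $q\le3/8$, so $\widehat q\le0.4$. The mean of all responses is therefore at most $0.41$. The constant $-t$ is feasible on the sample, and hence
$$A_n(\widehat f)\le\ell_0-t/15.$$
At any point the cost of $\widehat f$ is at least $\ell_0-\min\{\lambda,1\}\ge\ell_0-10\kappa t$. So the points other than the heavy ones account for a gain of at most $t/30$. At a heavy point the mean cost is at least $\ell_0-\widehat f_-/2$, where $\widehat f_-=\max\{-\widehat f,0\}$. Since $\widehat p\le2/M'$ there,
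$$\sum_{x\text{ heavy}}\widehat f_-(x)\ge tM'/30.$$

Suppose $\widehat f>0$ at all light points. Pair each heavy point $x$ where $\widehat f(x)<0$ with the next light point $x'$. The functional $f\mapsto\sum(f(x')-f(x))$ is at most $1$ in absolute value on indicators of boxes. Therefore
$$tM'/30\le\|\widehat f\|\le\kappa\lambda.$$
This is impossible once $M'>300\kappa^2\lambda_*$. ∎

PROOF OF THEOREM 2. Choose $\beta\ge1$ with $\gamma=2/(2d+3\beta)$ and apply Proposition 8 in Case I. It remains to check membership in some $\mathcal P(B)$. The values on the line require norm at most $2M'$. The level $1/2$ on all probes requires $M$ boxes in total. Within a layer of block $j$, $H$ is a sum of $d$ functions of single coordinates, each with $2^j$ pieces. So the rest of block $j$ requires norm at most
$$M\delta_j+CM2^j\epsilon_j\le CMj^{-2},$$
which is summable. ∎

PROOF OF THEOREM 4. Part (ii) is Proposition 8 in Case II. On clean labels, $f^*=\alpha_0+\alpha_1H$ on the sources. Let $f_0$ equal $f^*$ on the line and on the blocks $j\le k$, and vanish on the later blocks. As in the preceding proof, we can take $\|f_0\|\le C'2^k$. Also $\mathcal E(f_0)\le C'2^{-\beta k}$. Apply (2) with $2^k\asymp n^{2/(2+3\beta)}$. ∎

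## 6. The exponential cost

Consider the cost of AdaBoost, written as $\widetilde\ell(z,u)=ze^{-u/2}+(1-z)e^{u/2}$. The factor $1/2$ only rescales $\lambda$, and it keeps the minimizer equal to $f^*=\operatorname{logit}q$.

**Theorem 13** *Theorem 2 also holds for the exponential cost. On the other hand, for fixed $\rho\in(0,1/4]$ and $B$, there are $\lambda$ and $C$ such that, for all distributions in $\mathcal P(B)$ and all large $n$, with probability at least $1-n^{-2}$,*
$$L(\widehat f_n^\lambda)-L^*\le C(\log n)^{d+1}n^{-1/3}.$$

We do not claim that the lower bound on clean labels is sharp for this cost.

PROOF. *Upper bound.* The proof of Theorem 1 below, with $\tau=\rho$, shows that $f^*$ is an $L_1$ limit of functions of norm at most $C(B/\rho)^d$. Let $\lambda$ be $\kappa$ times this number. On $[-\lambda,\lambda]$ the cost is Lipschitz and strongly convex. Lemma 5 therefore applies to a constant multiple of $\widetilde\ell(z,f)-\widetilde\ell(z,f^*)$, and gives $P(\widehat f_n^\lambda-f^*)^2\le C\zeta(0)$. Conclude by $L(f)-L^*\le P|f-f^*|$.

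*Lower bound.* Use Case I with source masses $\pi_j=E_j/\sqrt{\epsilon_j}$, and keep the functions $f_k$. Since $\beta+1/2\le3\beta/2$, (5) still gives $npq\ge c'(\log n)^{16}$ on the sources of blocks $j\le J$, so (7) holds. To recover (6), with some constant $C$ in place of $3C_1$, we bound $A_n(f_k)-A_n(f)$ for $f\in\mathcal F_{\lambda_k}$ on three sets.

*Sources of blocks $j>k$.* The cost of $f$ is nonnegative. The cost of $f_k$ on this set is bounded by $2\epsilon_{2k}^{-1/2}$, and its expectation is at most $C\sqrt{\epsilon_k}\sum_{j>k}\pi_j\le CE_k$. By Bernstein's inequality and (5), its empirical mean is at most $CE_k$ with probability at least $1-n^{-3}$.

*Probes of blocks $j>k$.* Here $f_k=0$. The inequality $\log(1+t)\le t$ gives
$$\widetilde\ell(z,u)-\widetilde\ell(z,0)\ge2\big(\ell(z,u/2)-\ell(z,0)\big)$$
for $z\in\{0,1\}$, and hence for all $z\in[0,1]$. Apply (1), restricted to this set, to $f/2$ and $f_0=0$. The contribution is at most $CE_k+C\zeta(\kappa\lambda_k)\le CE_k$.

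*The line and blocks $j\le k$.* Here $|f_k-f^*|\le C$. We have
$$\widetilde\ell(\widehat q,u)=2\sqrt{\widehat q(1-\widehat q)}\,\cosh\big((u-\operatorname{logit}\widehat q)/2\big).$$
With (7), this bounds the contribution of a point by
$$Cp\,(f_k-f^*)^2+\frac{C\log n}{n\sqrt q}.$$
The first terms sum to at most $CE_k$, as in Lemma 11. The second terms sum to at most $C'N_J(K_J+\epsilon_J^{-1/2})(\log n)/n$, which is $o(E_J)$ by (5).

After a union bound over $k$, the proof of Lemma 12 applies with $\mu_k=CE_k/N_k$ and with $\partial_u\widetilde\ell$ in place of $\sigma(u)-z$. For $0<z<1$,
$$\partial_u\widetilde\ell(z,u)=\cosh(u/2)\big(\sigma(u)-z\big)=\sqrt{z(1-z)}\,\sinh\big((u-\operatorname{logit}z)/2\big).$$
In Step 1, the second expression gives $|\widehat f-\operatorname{logit}\widehat q|\le C2^{-r/2}$ on the sources, as required. Since $\cosh\ge1$, the first expression gives (9), up to a constant factor, and all of Step 2. In the average $\operatorname{Av}$ we use the weights $\widehat p\cosh(\widehat f/2)$. The extra factor lies in $[1,2]$ by (9), so only the constants change. Step 3 is unchanged, because (11) holds with $\ell_0=1$. ∎

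## 7. Proof of Theorem 1 and related results

### 7.1 Two properties of the norm

The first lemma combines the classical dyadic decomposition of boxes with Maurey's sampling argument (Pisier, 1981). We write $\mathcal N$ for covering numbers.

**Lemma 14** *For every empirical measure $Q$ on $n\ge3$ points and every $\varepsilon>0$,*
$$\log\mathcal N\big(\varepsilon,\{f:\|f\|\le1\},L_2(Q)\big)\le C_d(\log n)^{2d+1}/\varepsilon.$$

PROOF. The claim is trivial for $\varepsilon\ge1$. For $\varepsilon\le1/n$ it follows by covering $[-1,1]^n$. In the remaining range, replace coordinates by their ranks and let $D=(2\lceil\log_2n\rceil+2)^d$. Every box is a disjoint union of at most $D$ dyadic boxes, and every point lies in at most $D$ dyadic boxes. Thus $f$ is a combination of dyadic boxes with total weight at most $2D$.

At most $D/\varepsilon$ dyadic boxes have mass above $\varepsilon$. Their combinations have an $\varepsilon/2$-net of size $(1+8D/\varepsilon)^{D/\varepsilon}$.

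There are at most $nD$ other nonempty dyadic boxes, and their indicators have $L_2(Q)$ norm at most $\sqrt\varepsilon$. Sample $k$ terms of a combination independently according to their weights. This approximates it within $2D\sqrt{\varepsilon/k}$ by an average of $k$ functions of the form $0$ or $\pm2D\,\mathbb I_R$. Taking $k=\lceil16D^2/\varepsilon\rceil$ gives an $\varepsilon/2$-net of size $(2nD+1)^k$. Multiply the two cardinalities. ∎

The second lemma uses Faà di Bruno's formula, as Basu and Owen (2016) do for smooth transformations.

**Lemma 15** *If $\psi:\mathbb R\to\mathbb R$ is $d$ times continuously differentiable, then*
$$\|\psi\circ h\|\le|\psi(0)|+C_d\sum_{k=1}^d\sup|\psi^{(k)}|\,\|h\|^k.$$

PROOF. Write $h=\sum_sw_s\mathbb I_{R_s}$ and $W=\sum_s|w_s|$. Partition each axis into finitely many intervals so that every $R_s$ is a union of cells. Index the cells by vectors of positive integers, and set $h=0$ when some index is $0$. The function $\psi\circ h-\psi(0)$ is a combination of upper orthants of cells, whose coefficients are the $d$-fold mixed differences of $\psi\circ h$. If $\widetilde h$ is the multilinear interpolation of $h$ in the indices, it follows that
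$$\|\psi\circ h\|\le|\psi(0)|+\int\big|\partial_1\cdots\partial_d(\psi\circ\widetilde h)\big|.$$
By Faà di Bruno's formula, the derivative is the sum of $\psi^{(|\Pi|)}(\widetilde h)\prod_{S\in\Pi}\partial_S\widetilde h$ over the partitions $\Pi$ of $[d]$.

Now $\widetilde h=\sum_sw_s\prod_i\phi_{s,i}(x_i)$, with $0\le\phi_{s,i}\le1$ and $\int|\phi'_{s,i}|\le2$. Hence
$$|\partial_S\widetilde h|\le\sum_s|w_s|\prod_{i\in S}|\phi'_{s,i}(x_i)|.$$
The right-hand side depends only on the coordinates in $S$, and its integral over them is at most $2^{|S|}W$. So $\Pi$ contributes at most $2^d\sup|\psi^{(|\Pi|)}|\,W^{|\Pi|}$. Let $W\to\|h\|$. ∎

### 7.2 Proofs

PROOF OF LEMMA 5. For each $v\in\{1,2,4,\dots\}$ with $v\le2n$, apply Theorem 16 of Appendix A to $\{\xi_f:\|f\|\le v\}$ with $x=5\log n$. By Lemma 14 we may take $\Gamma=C_dv(\log n)^{2d+1}$. The remainder is at most $C_d(\log n)^{(4d+3)/3}(v/n)^{2/3}$, which is below $\zeta(v/2)$ for large $n$. A union bound covers all $f$ with $\|f\|\le n$. If $\|f\|>n$, the inequalities hold because $\zeta(\|f\|)\ge3b$. ∎

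PROOF OF LEMMA 6. Put $\xi_f=\ell(z,Tf)-\ell(z,Tf^*)$. It is $1$-Lipschitz in $f$ and bounded by $2\log n$. First let $Z$ be binary, and write $p=\sigma(Tf)$ and $p^*=\sigma(Tf^*)$. Since $p^*$ is the projection of $q$ onto an interval containing $p$,
$$\mathbb E[e^{-\xi_f}\mid X]=1+\frac{(q-p^*)(p-p^*)}{p^*(1-p^*)}\le1.$$
The inequality $e^{-t}-1+t\ge t^2/(2+|t|)$ now gives
$$\mathbb E[\xi_f^2\mid X]\le(2+2\log n)\,\mathbb E[\xi_f\mid X].$$
Under smoothing, $\xi_f$ is the conditional expectation given $(X,Y)$ of its version under flipping, so the same bound follows from Jensen's inequality. Thus Lemma 5 applies, also after multiplication by the indicator of a fixed set.

We have $\ell(z,Tu)\le\ell(z,u)+1/n$ for $z\in\{0,1\}$, and hence for all $z\in[0,1]$. Therefore
$$\mathcal E(Tf)\le P\xi_f+\frac1n,\qquad P_n\xi_f\le P_n\xi_{f_0}+A_n(f)-A_n(f_0)+\frac1n.$$
Also $P\xi_{f_0}\le\mathcal E(f_0)$. The two inequalities of Lemma 5 give (1).

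Let $\lambda_0$ be the smallest element of $\{1,2,4,\dots\}$ that is at least $\kappa\|f_0\|$. By the definition of $\widehat f_n$,
$$A_n(\widehat f_n)-A_n(f_0)\le\zeta(\kappa\lambda_0)-\zeta(\kappa\widehat\lambda).$$
So (1) gives $\mathcal E(T\widehat f_n)\le4\mathcal E(f_0)+C\zeta(\|f_0\|)$. Where a function $f$ disagrees with the Bayes classifier, $|2\eta-1|\le4|q-\sigma(Tf)|$. Pinsker's inequality now yields (2). ∎

PROOF OF THEOREM 1. Let $\tau=\max\{\rho,n^{-2/(2d+3)}\}$, which is at most $1/4$ for large $n$, and let $\tau'=\tau/(1-2\tau)$. Fix a smooth function $\varphi$ equal to $\log(1+v)$ for $v\ge0$ and to $0$ for $v\le-1$. Put
$$\psi(u)=\varphi(u/\tau')-\varphi\big((1-u)/\tau'\big).$$
Then $|\psi^{(k)}|\le C\tau^{-k}$ for $1\le k\le d$. Moreover $\sigma(\psi\circ\eta)=q_\tau$, where $q_\tau=\tau+(1-2\tau)\eta$. Since $q_\tau\ge(1-2\tau)q$ and $1-q_\tau\ge(1-2\tau)(1-q)$,
$$\mathcal E(\psi\circ\eta)\le-\log(1-2\tau)\le4\tau.$$
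If $\tau=\rho$, this excess cost is zero.

Let $h_m$ be as in the definition of $\mathcal P(B)$. By Lemma 15, $\|\psi\circ h_m\|\le C(B/\tau)^d$. For large $n$ we also have $|\psi\circ h_m|\le C+\log((B+1)/\tau)\le\log n$. Since $\psi$ and $\ell$ are Lipschitz, $\mathcal E(\psi\circ h_m)\to\mathcal E(\psi\circ\eta)$. Apply (2) with $f_0=\psi\circ h_m$ and let $m\to\infty$:
$$L(\widehat f_n)-L^*\le C\sqrt\tau\,\mathbb I_{[\tau>\rho]}+C(\log n)^{d+1}(n\tau^d)^{-1/3}.$$
If $\tau>\rho$, then $\sqrt\tau=(n\tau^d)^{-1/3}=n^{-1/(2d+3)}$. In all cases, $(n\tau^d)^{-1/3}$ is the minimum in the statement. ∎

## Appendix A: a general deviation inequality

**Theorem 16** (BARTLETT, BOUSQUET AND MENDELSON; MENDELSON) *Let $\mathcal G$ be a suitably measurable class of functions with $|g|\le b$ and $Pg^2\le bPg$. Suppose that for some $\Gamma\ge b$,*
$$\log\mathcal N(\varepsilon,\mathcal G,L_2(Q))\le\Gamma/\varepsilon$$
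*for all $\varepsilon>0$ and all empirical measures $Q$ on $n$ points. Then, for every $x>0$, with probability at least $1-2e^{-x}$, every $g\in\mathcal G$ satisfies*
$$Pg\le2P_ng+\Delta,\qquad P_ng\le2Pg+\Delta,\qquad\text{where }\Delta=C\big(b^{1/3}(\Gamma/n)^{2/3}+bx/n\big)$$
*and $C$ is a universal constant.*

After scaling to $b=1$, this is the first part of Theorem 3.3 of Bartlett, Bousquet and Mendelson (2005), applied with the sub-root function $t\mapsto C((\Gamma/n)^{1/2}t^{1/4}+(\Gamma/n)^{2/3})$. That function bounds the local Rademacher averages by Lemma 2.5 of Mendelson (2002), restated as Lemma 20 in Blanchard, Lugosi and Vayatis (2003). Its fixed point is of order $(\Gamma/n)^{2/3}$.
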